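# Limit Theorems for Two-Color Urns with Multiple Drawings without the Linear Growth Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic approximation theory of unbalanced urns assumes that the number $T_n$ of balls grows linearly. We remove this assumption for two-color urns with multiple drawings. For every integer replacement matrix, the proportion of white balls and the ratio $\log T_n/\log n$ both converge almost surely on $\{T_n\to\infty\}$. When the replacement vectors are not collinear and the urn starts with enough balls of each color, we determine exactly which points of $(0,1)$ are limits with positive probability on this event. At each of them we prove limit theorems for the size and the proportion. The sublinear regimes lead to Bessel processes, to non-Gaussian self-similar processes, and to almost sure laws with powers or logarithms. We give tenable urns that grow like $n^{1/2}$, $n^{2/3}$, $n^{4/5}$ and $n/\log n$.

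## 1 Introduction

### 1.1 Stochastic Approximation Algorithms

Robbins and Monro [RM51] introduced the recursion
$$Z_{n+1}=Z_n+\frac1{\gamma_{n+1}}\big(h(Z_n)+Y_{n+1}\big)\tag{1}$$
to locate a zero $\theta$ of the drift $h$ in the presence of a noise $Y_n$. When $\gamma_n\sim wn$, the fluctuations depend on $\lambda=-h'(\theta)/w$. They are Gaussian for $\lambda>1/2$, as shown by Chung [Chu54] and Sacks [Sac58]. For $0<\lambda<1/2$, Major and Révész [MR73] proved that $n^\lambda(Z_n-\theta)$ converges almost surely.

Renlund [Ren11] allowed random steps, and multivariate versions are due to Zhang [Zha16] and to Idriss and Lasmar [IL18]. In these results $\gamma_n$ is of order $n$.

### 1.2 General Urn Models

An urn contains $W_n$ white and $B_n$ black balls. At each step we sample $m$ balls, with or without replacement, and return them. If $k$ of them are white, we add the vector $R_k=(a_k,b_k)\in\mathbb Z^2$ to the composition. The urn is *tenable* if this can be continued forever. Otherwise we stop it when it cannot continue.

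The proportion $Z_n=W_n/T_n$, where $T_n=W_n+B_n$, satisfies (1) with $\gamma_n=T_n$. Lasmar, Mailler and Selmi [LMS18] and Idriss and Lasmar [IL18, Theorem 8] obtained limit theorems for unbalanced urns under the hypothesis
$$\liminf T_n/n>0 .$$
It is observed in [IL18] that tenability does not imply this hypothesis. The hypothesis concerns the unknown trajectory, and the theory does not say what happens when it fails.

### 1.3 The Urn as an Algorithm that Generates its Own Steps

We work in a class that also contains bounded random replacement rules. Fix finitely many vectors $R_i=(a_i,b_i)\in\mathbb Z^2$.

**Definition 1.** An *urn algorithm* is a Markov chain $M_n=(W_n,B_n)$ with increments among the $R_i$. It is stopped on a set of states that includes all states outside $\mathbb N^2\setminus\{0\}$. From any other state, of size $T=W+B$ and proportion $x=W/T$, the increment $R_i$ has probability
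$$p_i(x)+\tilde p_i(x)/T+O(T^{-2}),\quad\text{uniformly in }x.\tag{2}$$

Put $c_i=a_i+b_i$, $d_i(x)=a_i-xc_i$, and
$$g(x)=\sum_ip_i(x)c_i,\qquad h(x)=\sum_ip_i(x)d_i(x).$$
The increment $R_i$ changes $T$ by $c_i$ and $x$ by $d_i(x)/(T+c_i)$.

For a function $F$ of the state, let $\Delta F$ be its increment in one step and $DF$ the conditional mean of $\Delta F$. Then $\Delta x$ and $\Delta\log T$ are $O(1/T)$, and
$$Dx=\frac{h(x)}T+O(T^{-2}),\qquad D\log T=\frac{g(x)}T+O(T^{-2}).\tag{3}$$

### 1.4 Main Assumptions

**(A1)** The $p_i$ are analytic near $[0,1]$ and positive on $(0,1)$, and the $\tilde p_i$ are Lipschitz. When $\min(W,B)$ is large, the chain is not stopped and every $R_i$ has positive probability.

**(A2)** The $R_i$ span $\mathbb R^2$.

**(A3)** $\sum_ip_i(x)R_i\ne0$ for $x=0$ and $x=1$.

Since $\sum_i p_iR_i=g\cdot(x,1-x)+h\cdot(1,-1)$, the common zeros of $g$ and $h$ then form a finite subset of $(0,1)$. The urns of Section 1.2 always satisfy (A1). Theorem 6 also covers those that violate (A2) or (A3).

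### 1.5 Notations

Let $\theta\in(0,1)$ be a zero of $h$, and write $u=x-\theta$ and $u_n=Z_n-\theta$. There is a unique integer $r\ge0$ such that
$$g(x)=wu^r+O(u^{r+1}),\qquad h(x)=-\alpha u^{r+1}+O(u^{r+2}),\qquad(w,\alpha)\ne(0,0).$$
The classical case is $r=0$, $w>0$. We set
$$\nu=\frac1{r+2},\qquad\sigma^2=\sum_ip_i(\theta)d_i(\theta)^2,\qquad\lambda=\frac\alpha w\quad(\text{if }w\ne0).$$

If $w=0$, the function $G(x)=\int_\theta^xg/h$ is analytic near $\theta$. We then put $e_i=c_i-G'(\theta)d_i(\theta)$ and
$$\rho^2=\sum_ip_i(\theta)e_i^2,\qquad\mu=\sum_i\tilde p_i(\theta)e_i+\frac{\sigma^2}2\big(G'(\theta)^2-G''(\theta)\big),\qquad\delta=1+\frac{2\mu}{\rho^2}.$$
Both $d_i(\theta)$ and $e_i$ are values of nonzero linear forms at $R_i$. Hence (A2) gives $\sigma,\rho>0$.

A side of $\theta$ is *favorable* if $g>0$ and $uh<0$ on that side, close to $\theta$.

**Definition 2.** The zero $\theta$ is an *escape direction*, with exponent $\beta$, in the following three cases.

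| Type | Condition | $\beta$ |
|---|---|---|
| I | $w=0$, $r$ even, $\alpha>0$, $\delta>2$ | $1/2$ |
| II | $w>0$, $r$ even, $\lambda\ge\nu$ | $(r+2)/(2r+2)$ |
| III | $w\ne0$, $0\le\lambda<\nu$, some side is favorable | $1/(1+r\lambda)$ |

Finally, let $E_\theta=\{T_n\to\infty,\ Z_n\to\theta\}$ and $P_\theta=P(\,\cdot\mid E_\theta)$. The symbol $\Rightarrow$ denotes convergence in law, locally uniform in the case of processes.

### 1.6 Aim of the Paper

We show that Definition 2 lists all the points of $(0,1)$ along which the urn can grow with positive probability, and we give the limit theorem for each. The classical threshold $1/2$ is the first of the thresholds $1/(r+2)$. For $r=0$, $w>0$ and $\lambda>0$ we recover the three known regimes. Our subject is the case $g(\theta)=0$. There even the usual condition $\sum\gamma_n^{-2}<\infty$ can fail, so the convergence of $Z_n$ itself needs a proof.

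The closest earlier work concerns non-homogeneous random walks.

- The threshold $\delta=2$ and the Bessel limit for chains on a half-line are due to Lamperti [Lam60, Lam62]. Adam [Ada16] gives growth criteria for critical multitype models with a linear leading part.
- Reduction through a conserved quantity of the mean flow goes back at least to Katzenberger [Kat91].
- Da Costa, Menshikov, Shcherbakov and Wade [CMSW24] studied planar walks in which a driftless coordinate drives the other through a polynomial drift. Their exponent and Brownian functional correspond to the special value $\lambda=1$ in Theorem 4.
- We use the Lyapunov function method of [MPW17]. Test functions adapted to a scaling near a singular line appear in [AKM12].
- Logarithmic rates at flat zeros are classical for deterministic steps [LPW92].

### 1.7 Organization of the Paper

Section 2 states the results for urn algorithms, and Section 3 applies them to multiple drawings. Section 4 contains the lemmas. Sections 5 and 6 contain the proofs. We end with examples and a discussion.

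## 2 Main Results

Throughout this section we assume (A1)–(A3). Outside the event $\{T_n\to\infty\}$, the chain is stopped or visits some state infinitely often.

**Theorem 1.** Almost surely on $\{T_n\to\infty\}$, $Z_n$ converges to a zero $\Theta$ of $h$, and $T_n/n\to g(\Theta)$.

**Theorem 2.** Let $\theta\in(0,1)$ be a zero of $h$.

1. If $\theta$ is not an escape direction, then $P(E_\theta)=0$.
2. If $\theta$ is an escape direction and $\min(W_0,B_0)$ is large enough, then $P(E_\theta)>0$.
3. If $\theta$ is an escape direction, then $\log T_n/\log n\to\beta$ almost surely on $E_\theta$.

Thus an urn whose size tends to infinity either grows linearly or follows one of the finitely many escape directions with $g(\theta)=0$. In the next three theorems we suppose that $P(E_\theta)>0$.

**Theorem 3 (type I).** Under $P_\theta$,
$$\big(T_{\lfloor nt\rfloor}/\sqrt n\big)_{t\ge0}\Rightarrow(\rho\,\mathcal R_t)_{t\ge0},$$
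where $\mathcal R$ is a Bessel process of dimension $\delta$ started at $0$. Moreover
$$\big(T_n/\sqrt n,\ T_n^\nu(Z_n-\theta)\big)\Rightarrow(\rho\,\mathcal R_1,\ U),$$
where $U$ is independent of $\mathcal R_1$ and has density proportional to $\exp\big(-\frac{2\alpha v^{r+2}}{(r+2)\sigma^2}\big)$.

For the next statement, let $\xi$ be a Brownian motion with $\xi_0=0$ and $\operatorname{Var}\xi_s=\sigma^2s$. Put
$$I_s=w\int_0^s\xi_y^r\,dy,\qquad\kappa=(r+2)\lambda-1 .$$

**Theorem 4 (type II).** The following hold under $P_\theta$.

1. Let $\lambda>\nu$. Put $A_s=(\kappa I_s)^{1/\kappa}$ and $K_s=\int_0^sA_y^{2-2\lambda}dy$. Then $K$ is almost surely a homeomorphism of $[0,\infty)$. With $\tau=K^{-1}$, we have jointly
$$\big(n^{-\beta}T_{\lfloor nt\rfloor}\big)_{t\ge0}\Rightarrow(A_{\tau_t})_{t\ge0},\qquad n^{1/(2r+2)}(Z_n-\theta)\Rightarrow\xi_{\tau_1}A_{\tau_1}^{-\lambda}.$$
2. Let $\lambda=\nu$ and put $\zeta=\xi_{I^{-1}(\beta)}$. Then $\zeta\neq0$ almost surely, and
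$$\left(\frac{T_n}{\big(n(\log n)^{r\nu}\big)^\beta},\ \Big(\frac{T_n}{\log n}\Big)^\nu(Z_n-\theta)\right)\Rightarrow\big((w\zeta^r/\beta)^\beta,\ \zeta\big).$$

**Theorem 5 (type III).** Almost surely on $E_\theta$, the sequence $Z_n$ eventually stays on one favorable side of $\theta$. If $G$ is a primitive of $g/h$ on that side, then $\log T_n-G(Z_n)$ converges. Furthermore:

1. If $\lambda>0$, there is a random variable $\zeta\ne0$ such that
$$T_n^\lambda(Z_n-\theta)\to\zeta,\qquad n^{-\beta}T_n\to(w\zeta^r/\beta)^\beta>0.$$
2. If $\lambda=0$, write $h/g\sim-\omega u^{\ell+1}$ with $\ell\ge1$ and $\omega\ne0$. Then
$$|Z_n-\theta|\sim(\ell|\omega|\log n)^{-1/\ell},\qquad T_n\sim|w|\,n\,(\ell|\omega|\log n)^{-r/\ell}.$$

A limit theorem at touch points is asked for in the discussion of [IL18]. The case $r=0$ of Theorem 5(2) provides one at interior touch points of two-color urns.

## 3 Application to Urn Models

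For the urn of Section 1.2 we have $p_k(x)=\binom mkx^k(1-x)^{m-k}$. With replacement, $\tilde p_k=0$. Without replacement, expanding the hypergeometric probabilities gives $\tilde p_k=-\frac12x(1-x)p_k''$.

**Theorem 6.** Consider any integer replacement matrix, with either sampling scheme. Almost surely on $\{T_n\to\infty\}$, $Z_n$ has a limit $\Theta$, $T_n/n\to g(\Theta)$, and $\log T_n/\log n$ converges. If the $R_k$ are not collinear, Theorems 2–5 hold, whether or not (A3) does.

When $g(\Theta)=0$, the limit of $\log T_n/\log n$ is as follows.

1. If $0<\Theta<1$ and the $R_k$ are not collinear, it is the exponent of the escape direction $\Theta$.
2. If $0<\Theta<1$ and the $R_k$ are collinear, it is $1/2$.
3. If $\Theta=0$, then $R_0=0$. Let $j$ be the first index with $R_j\ne0$. The limit is $1/(1+j(1-\varpi))$, where $\varpi=0$ if $W_n$ is eventually constant, and otherwise
$$\varpi=\frac{(m-j)\,a_{j+1}}{(j+1)\,b_j}\in(0,1].$$
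The case $\Theta=1$ is symmetric.

## 4 Preliminaries

Fix a zero $\theta\in(0,1)$ of $h$. A *sector* is a set $S_\epsilon=\{|u|\le\epsilon,\ T\ge1/\epsilon\}$ with $\epsilon$ small. For functions of the state, $o(1)$ denotes a quantity whose supremum over $S_\epsilon$ tends to $0$ with $\epsilon$. The positive constants $c,C$ may change from line to line, and $\langle v\rangle=(1+v^2)^{1/2}$.

The first lemma collects standard martingale facts.

**Lemma 1.**

(i) Suppose that $DF\ge0$ on a set $S$ of states, and that $F\le F^*<\infty$ on $S$ and at the states one step from $S$. On the event that $M_n\in S$ eventually, $F(M_n)$ converges and $\sum DF(M_n)<\infty$ almost surely. If $M_0\in S$ and $\tau$ is the exit time, then $E\sum_{n<\tau}DF(M_n)\le F^*-F(M_0)$.

(ii) Let $X_n$ and $\epsilon_n$ be adapted, with $|X_{n+1}-X_n|\le\epsilon_n$. Then $X_n-\sum_{j<n}E(X_{j+1}-X_j\mid\mathcal F_j)$ converges almost surely on $\{\sum\epsilon_n^2<\infty\}$. On the complement it is $o\big((\sum_{j<n}\epsilon_j^2)^{1/2+\eta}\big)$ for every $\eta>0$.

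When a bound holds only on a set in which the chain eventually stays, we apply (ii) to the increments made from that set.

**Lemma 2** ([EK86, Theorem 7.4.1]). Suppose that $dQ=b(Q)dt+\sqrt{a(Q)}\,d\mathsf B$ has continuous coefficients and, from each starting point, a nonexplosive solution that is unique in law. Let $Q^n-\mathcal B^n$ and $(Q^n-\mathcal B^n)^2-\mathcal A^n$ be local martingales, with $\mathcal A^n$ increasing and $Q^n_0\to Q_0$. Suppose that, up to any fixed time and up to the exit from any bounded interval:

- the jumps of $Q^n,\mathcal A^n,\mathcal B^n$ tend to $0$ uniformly;
- $\mathcal B^n_t-\int_0^tb(Q^n)$ and $\mathcal A^n_t-\int_0^ta(Q^n)$ tend to $0$ uniformly in probability.

Then $Q^n\Rightarrow Q$.

**Remark.** To use Lemma 2 under $P_\theta$, we condition on $\mathcal F_{n_0}$, where $n_0\to\infty$ with the scaling parameter, and stop the chain when it leaves a fixed sector. By Lévy's zero-one law, $P(E_\theta\mid\mathcal F_{n_0})\to1_{E_\theta}$. Likewise, on $E_\theta$, the conditional probability of staying in $S_\epsilon$ after time $n_0$ tends to $1$ for every $\epsilon$.

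Estimates with errors $o(1)$ therefore suffice to check the hypotheses, and the resulting limit law holds under $P_\theta$. If $n_0$ grows slowly, the first $n_0$ steps disappear under the scaling.

The following computation is the basis of the paper. It shows that the variable
$$V=T^\nu u$$
is approximately an autonomous diffusion when each step is given the duration $T^{2\nu-2}$.

**Lemma 3.** Let $\gamma,p\in\mathbb R$, and let $|\Phi^{(j)}(v)|\le C\langle v\rangle^{p-j}$ for $0\le j\le3$. The bound for $j=0$ is not needed if $\gamma=0$. Then
$$D\big(T^{-\gamma}\Phi(V)\big)=T^{2\nu-2-\gamma}\Big[\mathcal L_\gamma\Phi(V)+o(1)\langle V\rangle^{p+r}\Big],$$
where
$$\mathcal L_\gamma\Phi=\frac{\sigma^2}2\Phi''+(\nu w-\alpha)v^{r+1}\Phi'-\gamma wv^r\Phi .$$

*Proof.* The increment $R_i$ gives $\Delta V=T^{\nu-1}\big(d_i+\nu uc_i+O(1/T)\big)$. Since $(r+2)\nu=1$, we have $u^{r+1}=V^{r+1}T^{\nu-1}$ and $u^r/T=V^rT^{2\nu-2}$. Hence
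$$DV=T^{2\nu-2}\big[(\nu w-\alpha+O(u))V^{r+1}+O(T^{-\nu})\big],\qquad E(\Delta V)^2=T^{2\nu-2}(\sigma^2+o(1)),\tag{4}$$
$$D(T^{-\gamma})=-\gamma T^{2\nu-2-\gamma}\big[(w+O(u))V^r+O(T^{-2\nu})\big].$$
Expand $\Phi$ to second order. The remainder is $O(T^{3\nu-3}\langle V\rangle^{p-3})$, and the cross term $\Delta(T^{-\gamma})\Delta\Phi(V)$ is $O(T^{\nu-2-\gamma}\langle V\rangle^{p-1})$. Both are absorbed in the stated error. ∎

Fix a smooth compactly supported function $\chi$ equal to $v^2$ near $0$.

**Lemma 4.** For small $\varepsilon>0$, each of the following inequalities holds on some sector.

(a) If $r$ is even and $\gamma w\ne0$, then $F=T^{-\gamma}\big(-\operatorname{sgn}(\gamma w)+\varepsilon\chi(V)\big)$ satisfies $DF\ge cT^{2\nu-2-\gamma}$.

(b) If $r$ is odd and $q_\gamma:=(\nu-\gamma)w-\alpha\ne0$, then $F=T^{-\gamma}\big(\operatorname{sgn}(q_\gamma)V+\varepsilon\chi(V)\big)$ satisfies $DF\ge cT^{2\nu-2-\gamma}$.

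(c) Let $q=\nu w-\alpha$. Suppose that $q>0$, or that $r$ is odd and $q\ne0$. Then there is a bounded $\Phi$, which never takes its limiting values $\Phi(\pm\infty)$, such that $D\Phi(V)\ge cT^{2\nu-2}\langle V\rangle^{r-1}$.

*Proof.* By Lemma 3 it suffices to show that $\mathcal L_\gamma\Phi\ge c\langle v\rangle^{p+r}$, with $p=0,1,-1$ respectively.

When $\varepsilon=0$, $\mathcal L_\gamma\Phi$ equals $|\gamma w|v^r$ in (a) and $|q_\gamma|v^{r+1}$ in (b). Both powers are even. Since $\mathcal L_\gamma\chi$ has compact support and equals $\sigma^2$ at $0$, the bound holds for small $\varepsilon$.

In (c) take $\gamma=0$ and a large constant $K$. For even $r$ let $\Phi=-(K^2+v^2)^{-1/2}$. Then
$$\mathcal L_0\Phi=(K^2+v^2)^{-3/2}\Big[qv^{r+2}+\frac{\sigma^2}2\,\frac{K^2-2v^2}{K^2+v^2}\Big]>0.$$
For odd $r$, reflecting $v$ if necessary, we may suppose $q>0$. Let $\Phi=\arctan(v/K-1)$. The ratio $\Phi''/\Phi'$ is positive for $v<K$ and is always at least $-1/K$. Thus
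$$\mathcal L_0\Phi=\Phi'\cdot\big(qv^{r+1}+\tfrac{\sigma^2}2\Phi''/\Phi'\big)>0 .$$
In both cases $\mathcal L_0\Phi$ has order $|v|^{r-1}$ at infinity. ∎

For a direction of type II or III, we use (a) if $r$ is even and (c) if $r$ is odd. This gives:
$$\text{for every }\gamma>0\text{ there is a bounded }F\text{ with }DF\ge cT^{2\nu-2-\gamma}\text{ on a sector.}\tag{5}$$

**Lemma 5.** Let $w=0$ and $H=Te^{-G(x)}$. If $\varphi^{(j)}(y)=O(y^{p-j})$ for $j=1,2,3$, then
$$D\varphi(H)=\mathcal D\varphi(H)+O\big((|u|+1/T)T^{p-2}\big),\qquad\mathcal D\varphi(y)=\frac{\rho^2}2\Big(\varphi''(y)+\frac{\delta-1}y\varphi'(y)\Big).\tag{6}$$
If moreover $r$ is even, $\alpha>0$ and $p=0$, then on a sector
$$D\big(\varphi(H)+u^4\big)\le\mathcal D\varphi(H)+CT^{-2-1/(r+3)}.\tag{7}$$

*Proof.* The function $H$ is smooth and homogeneous of degree one in $(W,B)$. Taylor's formula gives
$$\Delta H=e^{-G}(c_i-G'd_i)+\frac{(e^{-G})''d_i^2}{2T}+O(T^{-2}).$$
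The first term has mean $e^{-G}(g-G'h)=0$ under the weights $p_i$. By (2),
$$DH=\frac{\mu+O(|u|+1/T)}H,\qquad E(\Delta H)^2=\rho^2+O(|u|+1/T),$$
and (6) follows.

Under the additional hypotheses, (3) gives $D(u^4)\le-2\alpha u^{r+4}/T+C(|u|+1/T)T^{-2}$. Now $C|u|T^{-2}$ exceeds $2\alpha u^{r+4}/T$ only when $|u|=O(T^{-1/(r+3)})$. This proves (7). ∎

**Lemma 6.** Let $w\ne0$. Almost surely on $E_\theta$, $\sum T_n^{-2+\eta}<\infty$ for some $\eta>0$, and
$$\log T_n-\sum_{j<n}g(Z_j)/T_j\quad\text{converges.}\tag{8}$$
If also $g(Z_n)\ge0$ eventually, then $\max_{j\le n}T_j\sim T_n$ and, for every $p>0$,
$$T_n^p\sim p\sum_{j<n}T_j^{p-1}g(Z_j).\tag{9}$$

*Proof.* Use Lemma 4(a) or (b) with a suitable $\gamma\in(\nu,2\nu)$. The function $F$ is bounded because $|V|\le T^\nu$, so Lemma 1(i) gives the summability. Then (8) follows from (3) and Lemma 1(ii).

By (8), $T_n\sim\hat T_n:=C\exp\sum_{j<n}g(Z_j)/T_j$ for a random $C$. If $g(Z_n)\ge0$ eventually, then $\hat T_n$ is eventually nondecreasing and $\hat T_{n+1}^p-\hat T_n^p=(p+o(1))T_n^{p-1}g(Z_n)$. Summing gives (9). ∎

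When $w\ne0$ and $\lambda\ge\nu$, define near $\theta$
$$\psi(x)=u\exp\Big(-\int_\theta^x\Big(\frac{\lambda g(y)}{h(y)}+\frac1{y-\theta}\Big)dy\Big),$$
and extend it smoothly. It is analytic near $\theta$, where $\psi\sim u$ and $\psi'h+\lambda\psi g=0$. Put
$$X_n=T_n^\lambda\psi(Z_n),\qquad s_n=\sum_{j<n}T_j^{2\lambda-2},\qquad n(s)=\min\{n:s_{n+1}>s\}.$$

**Lemma 7.** Let $w\ne0$, $\lambda\ge\nu$ and $P(E_\theta)>0$. Almost surely on $E_\theta$, $s_n\to\infty$ and $X_n=O(s_n^{1/2+\eta})$ for every $\eta>0$. Under $P_\theta$, as $L\to\infty$,
$$\Big(L^{-1/2}X_{n(Ls)},\ L^{-1-r/2}\sum_{j<n(Ls)}T_j^{\kappa-1}g(Z_j)\Big)_{s\ge0}\Rightarrow(\xi_s,I_s)_{s\ge0}.\tag{10}$$

*Proof.* We have $\Delta X=T^{\lambda-1}\big(\psi'd_i+\lambda\psi c_i+O(1/T)\big)$. On a sector this gives
$$|\Delta X|\le CT^{\lambda-1},\qquad DX=O(T^{\lambda-2}),\qquad E(\Delta X)^2=(\sigma^2+o(1))T^{2\lambda-2}.$$
On $E_\theta$ we also have
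$$T_j^{\kappa-1}g(Z_j)=(w+o(1))X_j^r\,(s_{j+1}-s_j).\tag{11}$$
By the Cauchy–Schwarz inequality,
$$\sum_{n_0\le j<n}T_j^{\lambda-2}\le s_n^{1/2}\Big(\sum_{j\ge n_0}T_j^{-2}\Big)^{1/2},$$
and the last series converges by Lemma 6.

If $s_n$ were bounded, $X_n$ would converge. Since $\kappa\ge0$, (11) would then give $\sum|g(Z_j)|/T_j<\infty$, contradicting (8). Hence $s_n\to\infty$, and the accumulated drift of $X$ is $o(s_n^{1/2})$. The almost sure bound follows from Lemma 1(ii).

The rescaled jumps tend to $0$ uniformly. This is clear for $\lambda\le1$. For $\lambda>1$ it follows from $T_j^{2\lambda-1}\le C(1+s_{j+1})$, which holds because $T$ has bounded increments. Lemma 2 with $b=0$ and $a=\sigma^2$ gives the first coordinate of (10). The second follows from (11) by continuity of the integral. ∎

**Lemma 8.** Let $\theta$ be of type III. Write $h/g\sim-\omega u^{\ell+1}$, so that $\ell=0$ and $\omega=\lambda$ when $\lambda>0$. On a favorable side let $G'=g/h$ and $J=\log T-G(x)$. Then, as $u\to0$,
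$$G=-\lambda^{-1}\log|u|+\text{const}+o(1)\quad(\ell=0),\qquad G\sim\frac{|u|^{-\ell}}{\ell|\omega|}\quad(\ell\ge1).\tag{12}$$
When $|u|$ is small and $|u|T$ is large, $(\Delta J)^2+|DJ|\le C|u|^{-2\ell-2}T^{-2}$.

*Proof.* Integration gives (12). We have $G'=O(|u|^{-\ell-1})$ and $G''=O(|u|^{-\ell-2})$. The bound follows from Taylor's formula and (3), since the leading term $(g-G'h)/T$ of $DJ$ vanishes. ∎

## 5 Proof of the Limit Theorems

### 5.1 Proof of Theorem 1

**The case $h\not\equiv0$.** For each of the finitely many zeros $\theta$ of $h$ in $[0,1]$, choose $F_\theta$ as follows:

- if $\theta\in\{0,1\}$, then $g(\theta)\ne0$ by (A3), and we take $F_\theta=-\operatorname{sgn}(g(\theta))/T$;
- if $\theta$ is interior and $w\ne0$, take the function of Lemma 4(a) or (b) with $\gamma>\nu$;
- if $\theta$ is interior and $w=0$, take $F_\theta=H^{-\gamma}$ with $\gamma>\max(0,\delta-2)$, and use (6).

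For some $K$, each satisfies $DF_\theta\ge T^{-K}$ when $x$ is near $\theta$ and $T$ is large. Each tends to $0$ uniformly as $T\to\infty$.

Take smooth cutoffs $\chi_\theta(x)$ with small disjoint supports, equal to $1$ near $\theta$. For a large odd integer $N$, put
$$F=\phi(x)+\sum_\theta\chi_\theta(x)F_\theta,\qquad\phi'=h^N.$$
By (3) and Taylor's formula,
$$D\phi\ge\frac{h^{N+1}}T-C\,\frac{(|h|+1/T)^{N-1}}{T^2}\ge-C\,T^{-(N+3)/2}.\tag{13}$$
The last inequality holds because the middle expression is negative only when $h=O(T^{-1/2})$. If $N$ is large, it follows that $DF\ge0$ in a fixed neighborhood of the zeros, for large $T$.

Outside that neighborhood $D\phi\ge c/T$. There, for large $T$, each $\chi_\theta F_\theta$ is a negative power of $T$ times a smooth function of $x$, so its increments are $o(1/T)$. Hence $DF\ge0$ at all states of large size.

By Lemma 1(i), on $\{T_n\to\infty\}$ the sequence $\phi(Z_n)$ converges and $\sum DF(M_n)<\infty$. The limit points of $Z_n$ form an interval, since $Z_{n+1}-Z_n\to0$. The nonconstant analytic function $\phi$ is constant on this interval, so the interval is a point $\Theta$.

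If $h(\Theta)\ne0$, then (13) gives $DF(M_n)\ge c/T_n$ eventually. This is not summable, because $T_n=O(n)$. Hence $h(\Theta)=0$.

**The case $h\equiv0$.** The zeros of $g$ are interior and finite in number. At each of them $\alpha=0$ and $w\ne0$. Choose a smooth function $f$ such that:

- $fg<0$ wherever $g\ne0$;
- $f=-\operatorname{sgn}w$ near each zero of even order;
- $f=-u\operatorname{sgn}w$ near each zero of odd order.

Fix a small $\eta>0$. Let $F$ be $T^{-\eta}f(x)$ plus one term $\varepsilon T^{-\gamma}\chi(V)$ for each zero, with $\gamma=\eta$ for even order and $\gamma=\nu+\eta$ for odd order.

Near a zero, $F$ is the function of Lemma 4(a) or (b). Elsewhere $DF=-\eta fgT^{-1-\eta}+O(T^{-2-\eta})$. Thus $F$ is bounded and $DF\ge cT^{-2}$ for large $T$. It follows that $\sum T_n^{-2}<\infty$ on $\{T_n\to\infty\}$. By (3) and Lemma 1(ii), $Z_n$ converges.

In both cases $T$ has bounded increments and $DT=g+O(1/T)$. Therefore $T_n/n\to g(\Theta)$. ∎

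### 5.2 Proof of Theorem 2

**Part 1.** Suppose that $P(E_\theta)>0$, and work on $E_\theta$. We show that $\theta$ is an escape direction.

*The case $w=0$.* If $r$ is odd or $\alpha<0$, Lemma 4(c) applies. Since $\langle V\rangle\le CT^\nu$, it gives $\sum T_n^{-2}<\infty$. By (6) and Lemma 1(ii), $\log H(M_n)$ then converges, which is impossible. So $r$ is even and $\alpha>0$.

If $\delta\le2$, the function $\varphi(y)=\log\log y$ satisfies $\mathcal D\varphi\le-\frac{\rho^2}2(y\log y)^{-2}$. By (7), the nonnegative function $\log\log H+u^4$ has nonpositive drift on a sector. It therefore converges along the chain, which is again impossible. Hence $\theta$ has type I.

*The case $w\ne0$.* If $r$ is even, (8) forces $w>0$. If in addition $\lambda\ge\nu$, then $\theta$ has type II.

If $r$ is odd and $\lambda=\nu$, then $\kappa=0$, and (8) and (10) give $L^{-1-r/2}\log T_{n(L)}\Rightarrow I_1$. The left side is nonnegative, whereas $I_1$ is symmetric and not identically zero. This case is therefore excluded.

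In all remaining cases $\lambda\ne\nu$ and Lemma 4(c) applies. So $\Phi(V_n)$ converges and
$$\sum T_n^{2\nu-2}\langle V_n\rangle^{r-1}<\infty.\tag{14}$$
Since $|g|/T\le CT^{2\nu-2}|V|^r$, relations (8) and (14) show that $V_n$ is unbounded. The limit of $\Phi(V_n)$ is thus one of the values $\Phi(\pm\infty)$, and so $|V_n|\to\infty$.

The increments of $V_n$ tend to $0$, so $u_n$ eventually has a constant sign. By (8), $g>0$ on that side. Moreover $(uT)^{-2}=T^{2\nu-2}V^{-2}$, so (14) gives
$$\sum_{n\text{ large}}(u_nT_n)^{-2}<\infty.\tag{15}$$

Now $\Delta\log|u|=O(1/(|u|T))$ and $D\log|u|=h/(uT)+O((uT)^{-2})$. By (15) and Lemma 1(ii),
$$\log|u_n|=\sum_{n_0\le j<n}\frac{h(Z_j)}{u_jT_j}+O(1)$$
for a large random $n_0$. The left side tends to $-\infty$. By analyticity $uh<0$ on this side of $\theta$, which is therefore favorable.

Finally $h/u=-(\lambda+o(1))g$, and (8) yields
$$|u_n|=T_n^{-\lambda+o(1)}.\tag{16}$$
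Since $u_n\to0$ and $|V_n|\to\infty$, we get $0\le\lambda\le\nu$. As $\lambda\neq\nu$, the direction $\theta$ has type III.

**Part 2.** The vector $\sum p_i(\theta)R_i=g(\theta)(\theta,1-\theta)$ is interior to the cone generated by the $R_i$, by (A1) and (A2). Here $g(\theta)\ge0$, and the cone is the whole plane if $g(\theta)=0$.

For each rational $x_0$ near $\theta$, some positive multiple of $(x_0,1-x_0)$ is therefore a finite sum of vectors $R_i$. If $\min(W_0,B_0)$ is large, this block of steps can be repeated any number of times with positive probability. So we may fix $x_0$ and suppose that $T_0\to\infty$ and $Z_0\to x_0$.

*Type I.* Take $0<\gamma<\min(\delta-2,1/(r+3))$ and $F=H^{-\gamma}+u^4$. By (7), $DF\le-cT^{-2-\gamma}$ on a sector. At the exit from this sector, $F$ is bounded below by a positive constant. Its initial value is smaller than that constant if $x_0$ is close to $\theta$ and $T_0$ is large.

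With positive probability the chain therefore never exits. On that event $\sum T_n^{-2-\gamma}<\infty$, so $T_n\to\infty$. Theorem 1 then gives $Z_n\to\theta$.

*Types II and III.* Fix a small $\gamma>0$ and a sector $S_\epsilon$ on which (5) holds. Take $|x_0-\theta|<\epsilon/4$, with $x_0$ on a favorable side in type III. Let $\tau$ be the first time at which $T_n<T_0/2$, or $|u_n|>\epsilon$, or (in type III only) $|J(M_n)-J(M_0)|>1$. By (5) and Lemma 1(i),
$$E\sum_{n<\tau}T_n^{2\nu-2-2\gamma}\le CT_0^{-\gamma}.\tag{17}$$

In type III we have $G(Z_n)\le\log T_n+C$ for $n<\tau$. By (12), $|u_n|^{-2\ell-2}\le CT_n^{2\lambda+\gamma}$. In particular $|u_n|T_n$ is large, so the chain cannot change sides up to time $\tau$.

For small $\gamma$, the summand in (17) thus dominates $T_n^{-2}$ and, in type III, the bound of Lemma 8. By Doob's inequality, the processes
$$\log\frac{T_n}{T_0}-\sum_{j<n}\frac{g(Z_j)}{T_j},\qquad Z_n-Z_0-\sum_{j<n}\frac{h(Z_j)}{T_j},\qquad J(M_n)-J(M_0)\ \ (\text{type III})$$
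tend to $0$ in probability as $T_0\to\infty$, uniformly in $n\le\tau$.

Before $\tau$ we have $g\ge0$ and $uh\le0$. When these processes are small, the first prevents $T_n<T_0/2$. The second prevents $|u_n|$ from crossing from $\epsilon/2$ to $\epsilon$, and the third prevents the last kind of exit. Hence $P(\tau=\infty)\to1$. On $\{\tau=\infty\}$, (17) gives $T_n\to\infty$, and Theorem 1 gives $Z_n\to\theta$.

**Part 3.** *Type I.* Let $\Sigma_n=\sum_{j<n}T_j^{-2}$ and $c_0=(\delta-2)\rho^2$. By (6), $D\log H=(c_0/2+o(1))T^{-2}$. Lemma 1(ii) shows first that $\Sigma_n\to\infty$, and then that $2\log T_n\sim c_0\Sigma_n$. Hence
$$n=\sum_{j<n}T_j^2(\Sigma_{j+1}-\Sigma_j)=e^{(c_0+o(1))\Sigma_n}=T_n^{2+o(1)}.$$

*Type II.* Here $1/\beta=2-2\nu=1+r\nu$. By (5), $\sum T_j^{-1/\beta-\gamma}<\infty$ for every $\gamma>0$. Since $\max_{j\le n}T_j\sim T_n$, it follows that
$$n\le T_n^{1/\beta+o(1)},\qquad s_n\le T_n^{2\lambda-2\nu+o(1)}.$$
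Lemma 7 now gives $|V_n|\le T_n^{o(1)}$. By (9) with $p=1/\beta$, we get $T_n^{1/\beta}\le C\sum_{j<n}V_j^r\le n^{1+o(1)}$.

*Type III.* Insert (16) into (9) with $p=1+r\lambda$. This gives $T_n^{1+r\lambda}=n^{1+o(1)}$. ∎

### 5.3 Proof of Theorem 3

By Lemma 5 and its proof,
$$D(H^2)=\delta\rho^2+o(1),\qquad E\big(\Delta(H^2)\big)^2=(4\rho^2+o(1))H^2,\qquad|\Delta(H^2)|\le CH.$$
Lemma 2 applies to $H(M_{\lfloor nt\rfloor})^2/n$, with limiting equation $dQ=\delta\rho^2dt+2\rho\sqrt{|Q|}\,d\mathsf B$ and $Q_0=0$. Its unique solution is $\rho^2\mathcal R^2$. Since $H(M_n)\sim T_n$, the first assertion follows.

We next show that $(V_n)$ is tight under $P_\theta$. Lemma 3 gives $D(V^2)\le T^{2\nu-2}(C-cV^2)$ on a sector $S$. Let $\mathcal E_j$ be the event that $M_i\in S$ and $\eta\le T_i/\sqrt n\le1/\eta$ for all $n/2\le i\le j$. The numbers $y_j=E(V_j^2;\mathcal E_j)$ satisfy
$$y_{j+1}\le(1-c_\eta n^{\nu-1})y_j+C_\eta n^{\nu-1},\qquad y_{\lceil n/2\rceil}=O(n^\nu).$$
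So $y_n$ is bounded as $n\to\infty$. By the first assertion, $\liminf P_\theta(\mathcal E_n)\to1$ as $\eta\to0$. This proves tightness.

Fix $K$ and condition on $\mathcal F_{n_0}$, where $n_0=n-\lfloor Kn^{1-\nu}\rfloor$. By the first assertion, $T_j/T_{n_0}\to1$ in probability, uniformly for $n_0\le j\le n$. Along conditioning values with $T_{n_0}/\sqrt n\to y>0$ and $V_{n_0}\to v$, relation (4) and Lemma 2 show that $V_n$ converges in law to $U_{Ky^{2\nu-2}}$, where
$$dU_t=-\alpha U_t^{r+1}dt+\sigma\,d\mathsf B_t,\qquad U_0=v.$$
This diffusion is ergodic, with the invariant density stated in the theorem. As $K\to\infty$, the law of $U_{Ky^{2\nu-2}}$ tends to the invariant law, uniformly for $(y,v)$ in compact subsets of $(0,\infty)\times\mathbb R$.

By tightness, and because $T_{n_0}$ is $\mathcal F_{n_0}$-measurable, we obtain the joint limit with independent coordinates. ∎

### 5.4 Proof of Theorem 4

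**Part 1.** Let $N\to\infty$, and put $\Lambda=N^\beta$ and $L=\Lambda^{2\lambda-2\nu}$. Then $L^{1+r/2}=\Lambda^\kappa$ and $L\Lambda^{2-2\lambda}=N$. By (9) and (10),
$$\big(L^{-1/2}X_{n(Ls)},\ \Lambda^{-1}T_{n(Ls)}\big)_{s\ge0}\Rightarrow(\xi_s,A_s)_{s\ge0}.\tag{18}$$
We have $T_j^{2-2\lambda}(s_{j+1}-s_j)=1$, and $A_s>0$ for $s>0$. Hence, jointly with (18) and for each $\epsilon>0$,
$$\frac{n(Ls)-n(L\epsilon)}N\Rightarrow\int_\epsilon^sA_y^{2-2\lambda}dy\qquad(s\ge\epsilon).\tag{19}$$

It remains to control $n(L\epsilon)$. Lemma 4(a) with $\gamma=-1/\beta$ gives a function with $0\le F\le CT^{1/\beta}$ and $DF\ge c$ on a sector. By Lemma 1(i), the expected time to leave the sector or to exceed a large size $y$ is at most $Cy^{1/\beta}$.

Apply this bound from a fixed time $n_0$, on the event that the chain stays in the sector from then on, and let $n_0\to\infty$. For all $\eta,\eta'>0$ we obtain
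$$\limsup_NP_\theta\Big(\max_{j\le\eta N}T_j\le\eta'\Lambda\Big)\le C\eta'^{1/\beta}/\eta .$$
Together with (18), this gives
$$\limsup_NP_\theta\big(n(L\epsilon)>\eta N\big)\le P(A_\epsilon\ge\eta')+C\eta'^{1/\beta}/\eta .$$
Let $\epsilon\to0$ and then $\eta'\to0$. In view of (19), $K_s$ is finite and $n(Ls)/N\Rightarrow K_s$, jointly with (18).

The process $K$ is continuous and strictly increasing. By Brownian scaling, $K_s$ has the law of $s^{(1-\nu)/(\lambda-\nu)}K_1$, so $K_\infty=\infty$. We may therefore invert the time change, which gives $s_{\lfloor Nt\rfloor}/L\Rightarrow\tau_t$.

Substitute this into (18). Both limits follow, since $u_N=(1+o(1))X_NT_N^{-\lambda}$ and $L^{1/2}\Lambda^{-\lambda}=N^{-1/(2r+2)}$.

**Part 2.** Take $L=(\log N)^{2\nu}$, so that $L^{1+r/2}=\log N$. By (8) and (10),
$$\big(L^{-1/2}X_{n(Ls)},\ \log T_{n(Ls)}/\log N\big)_{s\geq0}\Rightarrow(\xi_s,I_s)_{s\geq0}.$$
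By Theorem 2(3), we may replace $\log T_{n(Ls)}$ by $\beta\log(1+n(Ls))$. The process $I$ is a homeomorphism of $[0,\infty)$, so inversion gives
$$\big((\log N)^{-\nu}X_{\lfloor N^t\rfloor}\big)_{0\le t\le1}\Rightarrow\big(\xi_{I^{-1}(\beta t)}\big)_{0\le t\le1}.$$
The limit is continuous at $t=1$. For each $t<1$, only $o(N)$ indices lie below $N^t$. Hence
$$\Big(\frac{X_N}{(\log N)^\nu},\ \frac{\sum_{j<N}X_j^r}{N(\log N)^{r\nu}}\Big)\Rightarrow(\zeta,\zeta^r).$$
By (9), $T_N^{1/\beta}\sim(w/\beta)\sum_{j<N}X_j^r$, and the stated limit follows.

Finally, $P(\xi_{I^{-1}(t)}=0)$ does not depend on $t>0$, by scaling. Its integral over $t$ equals $E\int1_{\{\xi_s=0\}}dI_s=0$. So $\zeta\ne0$ almost surely. ∎

### 5.5 Proof of Theorem 5

Section 5.2 shows that $Z_n$ eventually stays on a favorable side, and that (15) and (16) hold.

The series $\sum|u_n|^{-2\ell-2}T_n^{-2}$, taken over large $n$, converges. For $\ell=0$ this is (15). For $\ell\ge1$ it follows from Lemma 6, because then $|u_n|=T_n^{o(1)}$. By Lemmas 8 and 1(ii), $\log T_n-G(Z_n)$ converges.

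If $\lambda>0$, (12) gives $T_n^\lambda u_n\to\zeta\ne0$. Then $T_n^{r\lambda}g(Z_n)\to w\zeta^r>0$, and (9) with $p=1/\beta$ proves Part 1.

If $\lambda=0$, then $\log T_n\sim\log n$ by Theorem 2(3), and (12) gives the asymptotics of $|u_n|$. Since $g(Z_n)\sim|w||u_n|^r$, relation (9) with $p=1$ proves Part 2. ∎

## 6 Proof of Theorem 6

We work on $\{T_n\to\infty\}$. Once $Z_n\to\Theta$ is known, the martingale law of large numbers gives $M_n/n\to\sum p_k(\Theta)R_k$. In particular $T_n/n\to g(\Theta)$, and the exponent is $1$ unless $g(\Theta)=0$.

**Non-collinear vectors.** Let $j$ and $j'$ be the first and last indices with $R_k\ne0$. Delete all draws with $k\notin[j,j']$, and stop the chain if no other draw is possible. The resulting chain is an urn algorithm, with weights proportional to
$$\binom mkx^{k-j}(1-x)^{j'-k},\qquad j\le k\le j'.$$
Without replacement, (2) is obtained by cancelling the falling factorials $(W)_j(B)_{m-j'}$, which are common to all the retained probabilities.

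The mean increments of the new chain at $x=0$ and $x=1$ are $R_j$ and $R_{j'}$, so it satisfies (A1)–(A3). On $(0,1)$ its drift is a positive multiple of $h$. Theorem 1 shows that $Z_n$ converges, and that an interior limit is a zero of $h$.

The proofs of Theorems 2–5 use (A3) only through this conclusion and through $(g,h)\not\equiv(0,0)$. The latter holds because the $p_k$ are linearly independent. Those theorems therefore apply to the original urn, and Part 1 follows.

**Collinear vectors.** Growth inside the quadrant forces $R_k=c_k(\theta,1-\theta)$ for some $\theta\in[0,1]$. Then $T_nu_n=W_0-\theta T_0$ is constant, so $Z_n\to\theta$.

Suppose that $0<\theta<1$ and $g(\theta)=0$. Then (6) holds with $H=T$, $u=O(1/T)$ and
$$\rho^2=\sum p_k(\theta)c_k^2,\qquad\mu=g'(\theta)(W_0-\theta T_0)+\sum\tilde p_k(\theta)c_k.$$
If $\delta\le2$, then $\log\log T$ has nonpositive drift for large $T$, which excludes $T_n\to\infty$. So $\delta>2$, and the type I argument for Theorem 2(3) gives Part 2.

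**The boundary.** Suppose that $\Theta=0$ and $g(0)=0$. Then $M_n/n\to R_0$ and $T_n=o(n)$, so $R_0=0$.

Let $\pi_{k,n}$ be the conditional probability of drawing $k$ white balls from $M_n$. For large $n$ we have $\pi_{k+1,n}\le CZ_n\pi_{k,n}$. We also have $\pi_{j,n}>0$, since otherwise the urn would never change again. Hence $\pi_{j,n}\asymp Z_n^j$.

By Lévy's extension of the Borel–Cantelli lemma, $\Pi_n:=\sum_{i<n}\pi_{j,i}\to\infty$ and $M_n/\Pi_n\to R_j$. Thus $a_j=0$, $b_j>0$ and $T_n\sim b_j\Pi_n$.

Suppose that $W_n$ is not eventually constant, and let $l>j$ be the first index with $a_l\ne0$. The same argument gives $W_n\sim a_l\sum_{i<n}\pi_{l,i}\to\infty$. Consequently
$$\log W_n\sim\sum_{i<n}\frac{a_l\pi_{l,i}}{W_i},\qquad\log T_n\sim\sum_{i<n}\frac{b_j\pi_{j,i}}{T_i}.$$
The ratio of the summands is asymptotic to $a_l\binom mlZ_i^{l-j-1}\big/\big(b_j\binom mj\big)$.

If $l\ge j+2$, then $W_n=T_n^{o(1)}$. This gives $\sum\pi_{l,n}\le C\sum\pi_{j,n}T_n^{-3/2}<\infty$, a contradiction. So $l=j+1$, and $\log W_n/\log T_n$ tends to the stated value $\varpi\in(0,1]$.

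Whether or not $W_n$ is eventually constant, we now have $\pi_{j,n}=\Pi_n^{-j(1-\varpi)+o(1)}$. Therefore
$$n=\sum_{i<n}\frac{\Pi_{i+1}-\Pi_i}{\pi_{j,i}}=T_n^{1+j(1-\varpi)+o(1)}.$$
This proves Part 3. ∎

## 7 Examples

### 7.1 Five Tenable Urns

We sample with replacement and write $v=2x-1$. The vectors $R_k$ are listed by increasing number $k$ of white balls drawn.

| Urn | $R_0,\dots,R_m$ | $g$ | $h$ |
|---|---|---|---|
| 1 | $(3,0),(0,-1),(-1,0),(0,3)$ | $3v^2$ | $-\frac32v(1+v^2)$ |
| 2 | $(3,0),(-1,0),(0,-1),(0,3)$ | $3v^2$ | $-\frac34v(1+3v^2)$ |
| 3 | $(1,2),(0,-1),(-1,0),(2,1)$ | $3v^2$ | $-v^3$ |
| 4 | $(1,1),(0,-1),(-1,0),(0,0),(5,3)$ | $\frac12v(4+9v+2v^2+v^3)$ | $-\frac14v^2(1+7v+3v^2+v^3)$ |
| 5 | $(1,-1),(-1,-1),(-1,1),(5,1)$ | $3v(1+v)$ | $-v^3$ |

Urns 1–4 lose at most one ball, and only after a mixed sample. They are thus tenable from every nonempty composition. Urn 5 loses at most one ball of each color drawn and preserves the parity of $T$. We start it with $T_0$ odd, which makes it tenable.

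In each urn $h(1/2)=g(1/2)=0$. The only other zero of $h$ occurs in Urn 4, with $-1/5<v<0$, and there $g<0$. So $1/2$ is the only possible limit on $\{T_n\to\infty\}$.

In Urns 2–5 the point $1/2$ is an escape direction, as computed below. From every state, monochromatic samples lead to states with many balls of both colors. Every state is therefore transient, and $E_{1/2}$ has probability one.

1. Here $r=w=0$, $\sigma^2=3/4$, $\rho^2=3$ and $\delta=2$. Almost surely the urn returns infinitely often to some composition.
2. Here $r,w,\sigma,\rho$ are the same, but $\delta=3$. Thus $T_n/\sqrt{3n}$ converges in law to the norm of a standard Gaussian vector in $\mathbb R^3$, and $\sqrt{T_n}(Z_n-1/2)\Rightarrow N(0,1/4)$.
3. Here $r=2$ and $\lambda=2/3>\nu$. By Theorem 4, $n^{-2/3}T_n$ has a positive limit in law, and $Z_n-1/2$ has order $n^{-1/6}$.
4. Here $r=1$ and $\lambda=1/4<\nu$. By Theorem 5, $n^{-4/5}T_n$ converges almost surely to a positive limit.
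5. Here $r=\ell=1$, $\lambda=0$, $w=6$ and $\omega=4/3$. Almost surely $T_n\sim\dfrac{9n}{2\log n}$.

The first three urns have the same mean growth function $g$, and three different behaviors.

The sampling scheme also matters. If Urn 2 is sampled without replacement, $\mu$ falls from $3$ to $0$, so $\delta=1$. That urn, stopped when it cannot continue, has $P(T_n\to\infty)=0$.

### 7.2 Every Exponent between 1/2 and 1

Given $\beta\in(1/2,1)$, choose $r$ so large that $\lambda=(1/\beta-1)/r<1/(r+2)$. By interpolation, choose polynomials $f_1,f_2$, positive at $0$ and $1$, such that at $\theta=1/2$
$$f_1+f_2\sim u^r,\qquad f_1-x(f_1+f_2)\sim-\lambda u^{r+1}.$$
For large $m$ write $f_i=\sum_kf_{i,k}p_k$. Multiply both polynomials by a small positive constant, so that $|f_{1,k}|+|f_{2,k}|\le1$ for all $k$.

After a sample with replacement containing $k$ white balls, change color $i$ by $\operatorname{sgn}f_{i,k}$ with probability $|f_{i,k}|$. The two choices of $i$ are exclusive, and with the remaining probability we do nothing. This urn with random replacements is tenable and satisfies (A1)–(A3). The point $1/2$ is an escape direction of type III with exponent $\beta$.

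## 8 Discussion

For two colors, the linear growth hypothesis can be replaced by a computation at the common zeros of $g$ and $h$. Under (A1)–(A3), an urn whose size tends to infinity has growth exponent at least $1/2$. For the urns of Theorem 6, a smaller exponent requires a monochromatic sample that leaves the urn unchanged.

Several questions are not settled here. At the boundary points $0$ and $1$ we found the growth exponent, but we gave neither an escape criterion nor the fluctuations. We did not separate positive from null recurrence, and we did not identify the law of $\zeta$ in Theorem 5. The proof of Theorem 1 uses the fact that the proportion is one-dimensional, so three or more colors need a different global argument.
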